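# Group Recommendations From a Single Rating: A Classification of Rank-Weighted Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study recommendations to a persistent group of $d$ users whose attendance is arbitrary and who return one joint rating per session. Its mean is a known rank-weighted average of the present users' preferences, such as their mean, median, minimum or maximum. Suppose that suboptimal choices lose at least $\Delta$. We show that regret logarithmic in the horizon $T$ and polynomial in $d/\Delta$ is possible exactly when the rule's weighting function is a polynomial, or the rule is the maximum. For every other such rule, no bound polynomial in $d/\Delta$ improves the exponent of $\sqrt T$. A weighting of degree $k$ makes the coefficient of $\ln T$ grow as $d^k$, up to a logarithm. For a nontrivial mixture of the mean and the maximum, at gap $1/d$, the optimal coefficient is $d^{\Theta(\log d)}$. The results concern regret, not running time.

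**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Group Recommendation, Multi-armed Bandits, Preference Aggregation

## 1 Introduction

A family that has just watched a movie rarely fills in one form per person. Someone picks up the remote and enters a verdict for everyone. That verdict may reflect the average opinion, the majority, the most enthusiastic viewer or the most unhappy one. Next week, a different part of the family is on the couch.

Bento, Ioannidis, Muthukrishnan and Yan [1] modeled such persistent groups as a multi-armed bandit. They assumed that every present user gives a rating and that the group's satisfaction is a weighted sum. Their policy, Group-UCB, has regret logarithmic in time and linear in the group size, whoever attends. They closed by asking whether a group rating alone would suffice.

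For a weighted sum, this is a linear contextual bandit [2]. Groups, however, also use *least misery* (the minimum), *most pleasure* (the maximum) and averages penalized for disagreement [3, 4]. All of these are rank-weighted averages [5]. With individual ratings, the same regret bound holds for the whole family.

We answer the question of [1] for every rule in this family. First, we give one policy that has logarithmic regret for all of them. Second, we determine exactly when the coefficient of the logarithm can be polynomial, and find its degree. Third, we identify an intermediate regime. The mean and the maximum each have a polynomial coefficient, but mixing them makes it quasi-polynomial. We prove matching bounds on its exponent, up to a constant factor.

## 2 Group Bandit With a Single Rating

### 2.1 Problem Formulation

There are $d$ users and $K\ge2$ genres. Each genre $a$ has an unknown preference vector $\theta_a\in[0,1]^d$. At session $t$, the recommender sees a weight vector $x(t)$ with nonnegative entries summing to one. Its support is the *audience*, the set of users present. The sequence $x(1),x(2),\dots$ is arbitrary.

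A *rank-weighted rule* is given by a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We do not assume continuity. The group's satisfaction is

$$F(x,\theta)=\int_0^1 g\Big(\sum_{u:\,\theta_u>\tau}x_u\Big)\,d\tau .$$

With $D$ equally weighted users present, the $s$-th highest preference receives weight $g(s/D)-g((s-1)/D)$. The function $F$ is monotone and 1-Lipschitz in $\theta$ for the sup norm. It commutes with increasing affine changes of the preference scale.

The recommender knows $g$. It picks a genre $a(t)$ and sees only a rating $r(t)\in[0,1]$. This rating is drawn independently from a distribution determined by $x(t)$ and $a(t)$, with mean $F(x(t),\theta_{a(t)})$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_aF(x(t),\theta_a)-F(x(t),\theta_{a(t)})\Big].$$

An instance has *gap* $\Delta$ if, in every session, each genre is either optimal or worse by at least $\Delta$. Let $R^*(T)$ be the minimax regret over such instances, for policies that may know $T$ and $\Delta$. We study the normalized leading coefficient

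$$\Lambda=\frac{\Delta}{K}\,\limsup_{T\to\infty}\frac{R^*(T)}{\ln T}.$$

With individual ratings, this coefficient is $O(d)$ for every $g$, by a standard argument [6]. Apply $F$ to the users' upper confidence bounds. A session that loses $\varepsilon$ then has a present user whose confidence radius is at least $\varepsilon/2$, which happens $O(d\ln T/\varepsilon^2)$ times per genre.

### 2.2 Single-Rating UCB

**Algorithm 1** Single-Rating UCB

```
V ← ⌈log₂ T⌉
for ν = 1 to V:  Θ_ν ← {0, 2^(−ν), 2·2^(−ν), …, 1}^d;  β_ν ← ln(K V T |Θ_ν|)
W_{a,ν}(θ,θ') ← 0 for all a, ν and θ, θ' ∈ Θ_ν
for t = 1 to T do
    observe x = x(t)
    for a = 1 to K do
        C_{a,ν} ← {θ ∈ Θ_ν : W_{a,ν}(θ,θ') ≤ β_ν for all θ' ∈ Θ_ν}, for each ν
        p_a ← min over ν of max{F(x,θ) : θ ∈ C_{a,ν}}        (max ∅ = 0)
    end for
    choose a maximizing p_a, and observe the group rating r
    for all ν and θ, θ' ∈ Θ_ν with |F(x,θ) − F(x,θ')| ≥ 4·2^(−ν) do
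        add ½[(r − F(x,θ))² − (r − F(x,θ'))²] to W_{a,ν}(θ,θ')
    end for
end for
```

For each genre, the policy keeps candidate preference vectors at several resolutions. A candidate is excluded while some rival has predicted the ratings much better. Two candidates are compared only in sessions where they clearly disagree, so rounding errors do not accumulate. The policy acts optimistically among the remaining candidates. It does not use $\Delta$. Its running time is exponential in $d$.

### 2.3 A Classification

Call $g$ *piecewise polynomial* if removing finitely many points from $[0,1]$ leaves intervals on each of which $g$ is a polynomial. Every $g$ falls under exactly one of the following five cases.

**THEOREM 1.** *For every $g$ there are constants $c,C>0$ such that the following hold for all $K\ge2$, $d\ge C$ and $0<\Delta\le c$.*

*(a) If $g$ is a polynomial of degree $k$ on $[0,1]$, then*
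$$c\,d^k\le\Lambda\le C\,d^k\ln(d/\Delta).$$

*(b) If $g=1$ on $(0,1]$, which is most pleasure, then*
$$c\,d\min(d,1/\Delta)\le\Lambda\le C\,d\min(d,1/\Delta).$$

*(c) If $g$ is discontinuous at $0$ and is a nonconstant polynomial on $(0,1]$, then for $2^{-d}\le\Delta\le1/d$,*
$$d^{\,c\ln d}\le\Lambda\le d^{\,C\ln d}.$$

*(d) If $g$ is piecewise polynomial but is not a single polynomial on $(0,1]$, then $\Lambda\ge\exp(d^c)$ for $\Delta\le1/d$. If this $g$ is piecewise constant, then $\Lambda\ge2^{cd}$.*

*(e) If $g$ is not piecewise polynomial, then for every $k$ there is $c_k>0$, depending on $g$ and $k$, such that $\Lambda\ge c_kd^k$ whenever $d\ge1/c_k$ and $\Delta\le c_k$.*

*In all cases $\Lambda\le C\,2^d(d+\ln(1/\Delta))$. Algorithm 1 attains every upper bound. The lower bounds hold even with binary ratings and equally weighted audiences.*

The table gives examples at $\Delta=1/d$.

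| Rule | $g(p)$ | $\Lambda$ |
|---|---|---|
| Mean | $p$ | $d$, up to a logarithm |
| Mean minus $\lambda\sum_{u,v}x_ux_v\lvert\theta_u-\theta_v\rvert$, for $0<\lambda\le\frac12$ | $p-2\lambda p(1-p)$ | $d^2$, up to a logarithm |
| Most pleasure | $\mathbf 1[p>0]$ | $\Theta(d^2)$ |
| Half mean, half most pleasure | $(p+\mathbf 1[p>0])/2$ | $d^{\Theta(\log d)}$ |
| Trimmed mean | piecewise linear | at least $\exp(d^c)$ |
| Median; least misery | $\mathbf 1[p>\frac12]$; $\mathbf 1[p=1]$ | $2^{\Theta(d)}$ |

The classification also has a finite-time form.

**COROLLARY 2.** *If $g$ is a polynomial or most pleasure, Algorithm 1 has regret at most $\mathrm{poly}(d/\Delta)\,K\ln(KT)$ on every instance with gap $\Delta$. For every other $g$, and all $B,\epsilon>0$, the bound $R^*(T)\le(d/\Delta)^B\,T^{1/2-\epsilon}$ fails for $K=2$ and some $d,\Delta,T$, with $d$ arbitrarily large.*

The exponent $1/2$ is attainable for every $g$. Given an online square-loss regression algorithm with regret $S$, SquareCB has regret at most $4\sqrt{KTS}+8\sqrt{KT\ln(2/\delta)}$ with probability $1-\delta$ [7, Theorem 1]. Exponential weights on a grid of mesh $1/T$ gives $S=O(dK\ln T)$, and hence $R^*(T)=O(K\sqrt{dT\ln T})$.

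**Comparison with earlier work.** Logarithmic regret for general reward classes is studied through the eluder dimension [8] and the related star number [9]. Some classes force $\sqrt T$ regret despite a constant gap [7], and the eluder dimension of rectified linear units is exponential [10, 11]. Sections 3.1 and 4.1 adapt these general arguments, and the upper bound in (a) uses the usual linearization. Our contribution is the constructions that cover every $g$, together with the upper bound in (c).

Chen, Han and Wang [12] found an earlier dependence on polynomial degree, in adversarial combinatorial bandits. There the learner chooses the subset, the values change adversarially, and a link function is applied to their sum. Here the preferences are fixed, the subset is imposed, and the nonlinearity acts on ranks.

Case (c) draws on communication complexity. Its upper bound is a noise-tolerant, sequential version of the rank-halving argument of Lovász and Saks [13], a relative of Yannakakis's protocol for clique versus independent set [14]. Its lower bound uses the fact that many inequalities between strings can be certified with a constant number of bits each [15].

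## 3 Upper Bounds

Implicit constants below may depend on $g$.

### 3.1 From Regret to Chains

Take a base vector $\theta$ and pairs $(x_1,\theta^1),\dots,(x_n,\theta^n)$. Write $S_j$ for the support of $x_j$, and set $e_{ij}=F(x_j,\theta^i)-F(x_j,\theta)$. For $0<\varepsilon\le1$, these form an *$\varepsilon$-chain* of length $n$ if, for every $i$,

$$e_{ii}\ge\varepsilon\qquad\text{and}\qquad\sum_{j<i}e_{ij}^2\le\varepsilon^2/4 .$$

This is a one-sided version of the eluder dimension, and the sign matters. Under most pleasure, start from equal preferences and lower those of one audience of size $\lfloor d/2\rfloor$. No other audience of that size is affected, so the ordinary eluder dimension is exponential.

**PROPOSITION 3.** *Suppose every $\varepsilon$-chain with $\varepsilon\ge\Delta/2$ has length at most $E$, where $E\ge1$ and $\Delta\le1$. On every instance with gap $\Delta$ and $T\ge2$, Algorithm 1 satisfies*

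$$R(T)=O\Big(\frac{KE}{\Delta}\big(\ln(KT)+d\ln(2E/\Delta)\big)\Big).$$

*In particular, $\Lambda=O(E)$.*

*Proof.* Fix $a$ and $\nu$, and put $\eta=2^{-\nu}$. Let $\theta^\circ$ be $\theta_a$ rounded up to $\Theta_\nu$, so that $0\le F(x,\theta^\circ)-F(x,\theta_a)\le\eta$. For $\theta\in\Theta_\nu$, put

$$\delta_t=F(x(t),\theta)-F(x(t),\theta^\circ),\qquad \xi_t=r(t)-F(x(t),\theta_a).$$

Call session $t$ *counted* for $\theta$ if $a(t)=a$ and $|\delta_t|\ge4\eta$. Such a session adds at least $\delta_t^2/2-|\delta_t|\eta-\delta_t\xi_t\ge\delta_t^2/4-\delta_t\xi_t$ to $W_{a,\nu}(\theta,\theta^\circ)$.

By Hoeffding's lemma, $\exp\sum_{\text{counted}}(\delta_t\xi_t-\delta_t^2/8)$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-1/T$,

$$W_{a,\nu}(\theta,\theta^\circ)\ \ge\ \tfrac18\sum_{\text{counted}}\delta_t^2-\beta_\nu$$

at all times and for all $a,\nu,\theta$. Assume this event. Since $W_{a,\nu}$ is antisymmetric, $\theta^\circ$ always lies in $C_{a,\nu}$, and so $p_a\ge F(x(t),\theta_a)$. Moreover, every $\theta\in C_{a,\nu}$ has $\sum_{\text{counted}}\delta_t^2\le16\beta_\nu$.

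Now take $\nu=\lceil\log_2(24\sqrt E/\Delta)\rceil$. If $\nu>V$, then $T<24\sqrt E/\Delta$ and the claim is trivial. Otherwise fix $\varepsilon\in[\Delta/2,1/2]$, and consider the sessions in which $a$ is chosen and loses at least $2\varepsilon$. By optimism, each such session $t$ has a witness $\theta^t\in C_{a,\nu}$ with

$$F(x(t),\theta^t)-F(x(t),\theta^\circ)\ge2\varepsilon-\eta\ge\varepsilon .$$

Distribute these sessions, in order, among $\lfloor128\beta_\nu/\varepsilon^2\rfloor+1$ lists. Put $t$ in a list whose sessions counted for $\theta^t$ contribute at most $\varepsilon^2/8$ to its sum of squares. Such a list exists by averaging.

Up to $E$ uncounted sessions contribute at most $16\eta^2E\le\varepsilon^2/8$ more. So the first $E+1$ sessions of a list would form an $\varepsilon$-chain with base $\theta^\circ$. Each list therefore has at most $E$ sessions.

Thus losses in $[2\varepsilon,4\varepsilon)$ total $O(E\beta_\nu/\varepsilon)$ for each genre. Sum over genres and over $\varepsilon=\Delta/2,\Delta,2\Delta,\dots$. The failure event contributes at most 1. ∎

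### 3.2 Polynomials and Most Pleasure

**Linear representations.** We recall the standard determinant argument [8, 10]. Suppose $F(x,\theta)=\langle w(\theta),\phi(x)\rangle$ in $\mathbb R^m$, with $\|\phi\|_2\le1$ and $\|w\|_2\le U$, where $U\ge1$. Given an $\varepsilon$-chain, put

$$w_i=w(\theta^i)-w(\theta),\qquad\phi_j=\phi(x_j),\qquad\lambda=\frac{\varepsilon^2}{16U^2},\qquad M_i=\lambda\,\mathrm{Id}+\sum_{j<i}\phi_j\phi_j^\top .$$

Then $w_i^\top M_iw_i\le\varepsilon^2/2$, so Cauchy–Schwarz gives $\phi_i^\top M_i^{-1}\phi_i\ge2$. The determinant at least triples at each step. Bounding it by the trace gives $3^n\le(1+n/(m\lambda))^m$, so $n=O(m\ln(2U/\varepsilon))$.

If $g(p)=\sum_{i=1}^kc_ip^i$, let $h_\tau$ be the indicator vector of $\{u:\theta_u>\tau\}$. Since $\langle\mathbf 1,x\rangle=1$, we can take

$$\phi(x)=x^{\otimes k},\qquad w(\theta)=\sum_{i=1}^kc_i\int_0^1h_\tau^{\otimes i}\otimes\mathbf 1^{\otimes(k-i)}\,d\tau. \tag{1}$$

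Here $m=d^k$, $\|\phi\|_1=1$ and $\|w\|_\infty=O(1)$. Proposition 3 gives the upper bound in (a).

For arbitrary $g$, use one coordinate for each set $S$ of users. Let $\phi_S(x)=2^{-d/2}g(\sum_{u\in S}x_u)$, and let $w_S(\theta)$ be $2^{d/2}$ times the length of $\{\tau\in[0,1]:h_\tau=\mathbf 1_S\}$. This gives the bound stated for all cases.

**Most pleasure.** Let $u_i$ maximize $\theta^i_u$ over $S_i$. Label index $i$ by $u_i$ and by $F(x_i,\theta)$ rounded down to a multiple of $\varepsilon/2$. There are at most $d\min(d,1+2/\varepsilon)$ labels.

If $j<i$ had the same label, then $u_i\in S_j$ and $e_{ij}>e_{ii}-\varepsilon/2\ge\varepsilon/2$. A chain does not allow this. The upper bound in (b) follows.

### 3.3 The Quasi-Polynomial Bound

In case (c), $g(p)$ is $\alpha\mathbf 1[p>0]$, with $\alpha>0$, plus a polynomial of degree $k$ that vanishes at $0$. Applying (1) to that polynomial,

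$$F(x,\theta)=\alpha\max_{u:\,x_u>0}\theta_u+\langle w(\theta),\phi(x)\rangle .$$

The following bound and Proposition 3 give the upper bound in (c).

**PROPOSITION 4.** *In case (c), for $d\ge2$, every $\varepsilon$-chain has length at most $d^{\,O(\ln d+\ln\ln(4/\varepsilon))}$.*

We repeatedly split the chain into $2d+1$ parts, each time halving the complexity of the linear term. Once that term is nearly constant, only the maximum remains. Rank is too sensitive to small errors to measure this complexity, so we use a log-determinant.

**The potential.** Fix a chain, with $w_i$ and $\phi_j$ as above. For a matrix $A$, write $L(A)=\ln\det(\mathrm{Id}+AA^\top)$. Given index sets $I,J$ and distributions $p$ on $I$ and $q$ on $J\times J$, let $A_\rho(p,q)$ be the matrix with entry

$$\rho^{-1}\sqrt{p_i\,q_{jj'}}\;\langle w_i,\phi_j-\phi_{j'}\rangle$$

in row $i$ and column $(j,j')$. Define

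$$\Psi_\rho(I,J)=\max_{p,q}L(A_\rho(p,q)),$$

with value $0$ if either set is empty. This is monotone in $I$ and $J$. If $\Sigma_p$ and $\Sigma_q$ are the second-moment matrices of $w_i$ and $\phi_j-\phi_{j'}$, then

$$L(A_\rho(p,q))=\ln\det(\mathrm{Id}+\rho^{-2}\Sigma_p\Sigma_q). \tag{2}$$

**LEMMA 5.** *Let $I',J'\subseteq I$, and suppose $|\langle w_i,\phi_j-\phi_{j'}\rangle|\le\rho$ for all $i\in I'$ and $j,j'\in J'$. Then*

$$\Psi_{2\rho}(I',I)+\Psi_{2\rho}(I,J')\le\Psi_\rho(I,I)+\tfrac14 .$$

*Proof.* We may assume that $I'$ and $J'$ are nonempty. Let $(p',q)$ and $(p,q')$ attain the two terms on the left, and form

$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}=\begin{pmatrix}A_{2\rho}(p',q')&A_{2\rho}(p',q)\\A_{2\rho}(p,q')&A_{2\rho}(p,q)\end{pmatrix}.$$

As in (2), $L(A)=L\big(A_\rho(\frac{p+p'}2,\frac{q+q'}2)\big)\le\Psi_\rho(I,I)$. By hypothesis, $L(A_{11})\le\|A_{11}\|_F^2\le1/4$.

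It remains to prove the standard inequality $L(A_{12})+L(A_{21})\le L(A)+L(A_{11})$. Let $X=(X_1,X_2)$ be standard Gaussian, and let $Y=(Y_1,Y_2)$ be $AX$ plus independent standard Gaussian noise. Writing $\mathcal I$ for mutual information, we have $2\mathcal I(X;Y)=L(A)$. The chain rule gives

$$\mathcal I(X;Y)\ge\mathcal I(X_2;Y_1)+\mathcal I(X_1;Y\mid X_2)=\mathcal I(X;Y_1)-\mathcal I(X_1;Y_1\mid X_2)+\mathcal I(X_1;Y\mid X_2).$$

On the right, $2\mathcal I(X;Y_1)\ge L(A_{12})$, $2\mathcal I(X_1;Y_1\mid X_2)=L(A_{11})$ and $2\mathcal I(X_1;Y\mid X_2)\ge L(A_{21})$. ∎

Call an index set $I$ *$\eta$-clean* if $\max_{u\in S_j}\theta_u$ is the same for all $j\in I$, and $|e_{ij}|\le\eta/2$ for all $j<i$ in $I$. Subsets of clean sets are clean.

**LEMMA 6.** *Let $I$ be $\eta$-clean, let $\rho\ge\eta$, and suppose $\Psi_\rho(I,I)\le\psi+\frac14$ with $\psi\ge0$. Then $I$ can be partitioned into at most $2d+1$ sets $I'$, each with $\Psi_{2\rho}(I',I')\le\psi/2+\frac14$.*

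*Proof.* Call $J\subseteq I$ *light* if $\Psi_{2\rho}(I,J)\le\psi/2+\frac14$. Light sets satisfy the required bound. Singletons and subsets of light sets are light. If $d$ light sets cover $I$, we are done. Otherwise, let $I_0$ be the shortest initial segment of $I$ that $d$ light sets cannot cover. It is covered by $d+1$ light sets.

Start with $J=I_0$. Whenever a set $J_u=\{j\in J:u\in S_j\}$ is nonempty and light, delete it from $J$. Each user causes at most one deletion, so the final $J$ is nonempty. At that point, no nonempty $J_u$ is light.

For $i\in I\setminus I_0$, choose a user $u$ maximizing $\theta^i_u$ among those with $J_u\neq\emptyset$, and put $i$ in a set $I_u$. For $i\in I_u$ and $j\in J_u$, the maximum of $\theta^i$ over $S_j$ is exactly $\theta^i_u$. All such $j$ precede $i$. By cleanness,

$$|\langle w_i,\phi_j-\phi_{j'}\rangle|=|e_{ij}-e_{ij'}|\le\eta\qquad(i\in I_u,\ j,j'\in J_u).$$

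Since $J_u$ is not light, Lemma 5 gives

$$\Psi_{2\rho}(I_u,I)\le\psi+\tfrac12-\Psi_{2\rho}(I,J_u)<\psi/2+\tfrac14 .$$

The at most $d$ sets $I_u$ complete the partition. ∎

*Proof of Proposition 4.* For an integer $\kappa$, let $\eta=2^{-\kappa}\varepsilon/4$. Every matrix $A_\eta(p,q)$ has rank at most $d^k$ and Frobenius norm $O(1/\eta)$. Hence $\Psi_\eta\le d^k\ln(1+O(\eta^{-2}))$. We can therefore choose $\kappa=O(\ln d+\ln\ln(4/\varepsilon))$ so that $\Psi_\eta\le2^\kappa/4$.

Split the chain into at most $d$ classes by the value of $\max_{u\in S_j}\theta_u$. Each $i$ has fewer than $\varepsilon^2/\eta^2=16\cdot4^\kappa$ predecessors $j$ with $|e_{ij}|>\eta/2$. Greedy coloring thus splits each class into at most $16\cdot4^\kappa$ sets that are $\eta$-clean.

Apply Lemma 6 for $\kappa$ rounds, doubling the scale each time. Every resulting set $I'$ has $\Psi_{\varepsilon/4}(I',I')\le1/2$. Taking $p$ and $q$ to be point masses shows that $|\langle w_i,\phi_j-\phi_{j'}\rangle|\le\varepsilon/4$ throughout $I'$.

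Let $u_i$ maximize $\theta^i_u$ over $S_i$. If $j<i$ in $I'$ had $u_j=u_i$, then $e_{ij}\ge e_{ii}-\varepsilon/4>\varepsilon/2$, which is impossible. So $|I'|\le d$, and the chain has length at most $16\,d^2\,4^\kappa(2d+1)^\kappa$. ∎

## 4 Lower Bounds

### 4.1 From Ladders to Regret

A *ladder* of length $N$ and step $\gamma>0$ consists of a base $\theta$ and pairs $(x_i,\theta^i)_{i\le N}$, with all preferences in $[\frac14,\frac34]$, such that

$$e_{ii}=\gamma,\qquad e_{ij}=0\quad(j<i).$$

Contracting all preferences toward $\frac12$ gives any smaller step. We may also add users who never attend.

**LEMMA 7.** *If there is a ladder of length $N$ and step at least $2\Delta$, then $\Lambda\ge N/48$. For $K=2$, we also have $R^*(N^2)\ge\Delta N/22$.*

*Proof.* Take $\gamma=2\Delta$ and Bernoulli ratings. In the base instance, genre 1 has preferences $\theta+\Delta\mathbf 1$ and every other genre has preferences $\theta$. Present $x_1,\dots,x_N$ in phases of $T'=\lfloor T/N\rfloor$ sessions, and use $x_N$ for any remaining sessions.

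Let $R$ be a policy's worst regret over instances with gap $\Delta$. Let $n_{i,a}$ count its choices of $a$ in phase $i$. In the base instance, some pair with $a\ge2$ has $\mathbb E\,n_{i,a}\le R/(\Delta N(K-1))$.

Form a second instance by giving genre $a$ the preferences $\theta^i$ and repeating $x_i$ after phase $i$. Both instances have gap $\Delta$. Up to the end of phase $i$, they differ only when $a$ is chosen in that phase.

Bernoulli laws with means in $[\frac14,\frac34]$ at distance $\gamma$ have divergence at most $6\gamma^2$. The divergence of the base history from the second, up to the end of phase $i$, is therefore at most $R/h$, where $h=N(K-1)/(24\Delta)$.

The event $n_{i,a}\ge T'/2$ costs at least $\Delta T'/2$ in the base instance. Its complement costs at least as much in the second. The Bretagnolle–Huber inequality, $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [16, Theorem 14.2], now gives

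$$R\,e^{R/h}\ge\Delta T'/8 .$$

Thus $R\ge(1-o(1))\,h\ln T$, which proves the first claim. For $K=2$ and $T=N^2$, either $R\ge h$ or $R\ge\Delta N/(8e)$. Since $\Delta\le1/4$, each implies the second claim. ∎

### 4.2 Building Ladders

We index audiences by $z$ and alternative preference vectors by $z^*$. Both range over a finite set $Z$ with at least two elements. Our goal is to make the group rating test whether $z=z^*$.

Call a function $f(z,z^*)$ *$n$-simple* if it depends on $z$ only through a label that takes at most $n$ values. The label map must be the same for all $z^*$.

Fix an audience size $D$, and write $\hat g(s)=g(s/D)$. A *block* consists of consecutive *seats* $a+1,\dots,b$ in $\{1,\dots,D\}$, each carrying an $n$-simple function $f_s$ with values in $[0,1]$. Its *output* is

$$\Phi(z,z^*)=\int_0^1\hat g\big(a+\#\{s:f_s(z,z^*)>\tau\}\big)\,d\tau .$$

**LEMMA 8.** *Suppose blocks on disjoint seats have outputs $\Phi_i$, and there are $\lambda_i\ge0$ and $\gamma>0$ with*

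$$\sum_i\lambda_i\Phi_i=\mathrm{const}+\gamma\,\mathbf 1[z=z^*].$$

*Then there is a ladder of length $|Z|$ and step $\gamma/(2\sum_i\lambda_i)$. It uses at most $Dn$ users and equally weighted audiences.*

*Proof.* Number the blocks $1,2,\dots$ in seat order, and put $\sigma_i=\sum_{i'>i}\lambda_{i'}$. Give seat $s$ of block $i$ the value $\sigma_i+\lambda_if_s$. Give an unused seat the constant value $\sigma_i$, where $i$ is the number of blocks before it.

At thresholds $\tau\in[\sigma_i,\sigma_{i-1})$, all seats before block $i$ exceed $\tau$ and no seat after it does. Integrating $\hat g(\#\{\text{seats above }\tau\})$ over $[0,\sigma_0]$ therefore gives $\sum_i\lambda_i\Phi_i$. Rescale all values affinely from $[0,\sigma_0]$ to $[\frac14,\frac34]$.

Create one user for each seat and each of its labels. The vector $x_z$ is uniform on the $D$ users carrying the labels of $z$. Under $\theta^{z^*}$, a user's preference is the value of her seat at her label and $z^*$. Then

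$$F(x_z,\theta^{z^*})=\tau_0+\frac{\gamma}{2\sigma_0}\mathbf 1[z=z^*]$$

for a constant $\tau_0\in[\frac14,\frac34]$. Take the base $\theta=\tau_0\mathbf 1$, and order $Z$ arbitrarily. ∎

We will cancel unwanted terms with blocks of one seat.

**LEMMA 9.** *Suppose $g$ has derivative bounded below by a positive constant on a fixed interval $\mathcal J$ of positive length. Let $D$ be large. Suppose a block, with $[a/D,b/D]$ disjoint from $\mathcal J$, has output*

$$\mathrm{const}+\gamma\,\mathbf 1[z=z^*]+v_1+\dots+v_m,$$

*where $\gamma>0$, $m=o(D)$, and the $v_i$ are $n$-simple and bounded in absolute value by a constant $U$. Then there is an equally weighted ladder of length $|Z|$ and step $\Omega(\gamma/D^2)$ on at most $Dn$ users.*

*Proof.* There are $\Omega(D)$ seats $s$ with $[(s-1)/D,s/D]\subseteq\mathcal J$. Each has $\omega_s=\hat g(s)-\hat g(s-1)=\Omega(1/D)$. Assign a different such seat to each $v_i$, and let it carry $(U-v_i)/(2U)$.

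With multiplier $2U/\omega_s=O(D)$, this one-seat block contributes a constant minus $v_i$. Give the original block multiplier 1 and apply Lemma 8. ∎

### 4.3 The Five Cases

**Cases (a) and (e).** Let $\mathcal B_k$ be the set of points with no neighborhood in $[0,1]$ on which $g$ is a polynomial of degree less than $k$. In case (a), $\mathcal B_k=[0,1]$. In case (e), $\mathcal B_k$ is infinite for every $k\ge1$, since otherwise $g$ would be piecewise polynomial. In both cases, choose $2^k$ disjoint open intervals on none of which $g$ is a polynomial of degree less than $k$.

Write $\nabla$ for the forward difference. We claim that, for every sufficiently large power of two $D$, each chosen interval contains some $[a/D,(a+k)/D]$ with $\nabla^k\hat g(a)\ne0$.

Otherwise, on infinitely many nested dyadic grids in one interval, $g$ would agree with a polynomial of degree less than $k$. These polynomials coincide once the grids have $k$ points. A monotone function that agrees with a polynomial on a dense subset of an open interval equals it throughout that interval. This is a contradiction.

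Fix such a $D$. A nonzero $k$-th difference forces a nonzero $r$-th difference within the same range, for every $1\le r\le k$.

Let $Z=\{1,\dots,q\}^k$ and $y_j=\mathbf 1[z_j=z_j^*]$. Each $y_j$ is $q$-simple. Give each nonempty $J\subseteq\{1,\dots,k\}$ its own interval. Within it, place a block of $|J|$ seats carrying $(y_j)_{j\in J}$, starting at a position $a$ with $\nabla^{|J|}\hat g(a)\ne0$.

The output is $\hat g(a+\sum_{j\in J}y_j)$. As a multilinear polynomial in $(y_j)_{j\in J}$, it has top coefficient $\nabla^{|J|}\hat g(a)$. Replacing one $y_j$ by $1-y_j$ reverses the sign of that coefficient.

Start with the block for $J=\{1,\dots,k\}$, oriented to have a positive top coefficient. Process the other sets in order of decreasing size. For each $J$, choose its orientation and a multiplier $\lambda_J\ge0$ that cancel the current coefficient of $\prod_{j\in J}y_j$. This changes only the monomials indexed by subsets of $J$.

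What remains is a constant plus a positive multiple of $\prod_jy_j=\mathbf 1[z=z^*]$. Neither $D$ nor the multipliers depend on $q$. With $q=\lfloor d/D\rfloor$, Lemma 8 gives a ladder of length $\Omega(d^k)$ and constant step, with constants depending on $g$ and $k$. Lemma 7 finishes both cases.

**Case (b).** Let $m=\min(\lfloor d/2\rfloor,\lfloor1/(4\Delta)\rfloor)$. Take $m$ hosts, where host $j$ has preference $\frac34-2j\Delta$. Take $\lfloor d/2\rfloor$ guests, each with preference $\frac14$. The audiences are all host–guest pairs $(j,u)$, in order of increasing $j$.

The alternative for $(j,u)$ raises guest $u$ to $\frac34-2(j-1)\Delta$. This raises that audience's maximum by $2\Delta$ and changes no earlier maximum. We obtain a ladder of length $m\lfloor d/2\rfloor$, and Lemma 7 applies.

**Case (c).** Write $g(p)=\alpha\mathbf 1[p>0]+\sum_{i=1}^kc_ip^i$, with $\alpha>0$. Since $g$ is nondecreasing and nonconstant on $(0,1]$, there is a closed interval $\mathcal J\subset(0,1)$ as in Lemma 9.

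Let $Z=\{1,\dots,2^\ell\}^\ell$, and let $H$ be the Hamming distance between $z$ and $z^*$. Put $M=2\ell^22^\ell$. We first find maps $h_1,\dots,h_M:Z\to\{0,1\}^\ell$ such that

$$\max_s\ \mathrm{dist}\big(h_s(z),h_s(z^*)\big)=H\qquad\text{for all }z,z^*. \tag{3}$$

Let each $h_s$ apply an independent, uniformly random Boolean function to each coordinate. This never increases Hamming distance. It preserves the distance of a fixed pair with probability at least $2^{-\ell}$. So (3) fails with probability at most $2^{2\ell^2}e^{-2\ell^2}<1$, and suitable maps exist.

Take $D=M^{k+1}$. On seats $s=1,\dots,M$, place the $2^\ell$-simple functions

$$f_s=\tfrac1\ell\max\big(\mathrm{dist}(h_s(z),h_s(z^*))-1,\ 0\big).$$

The output of this block is

$$\alpha\max_sf_s+\sum_{i=1}^kc_iD^{-i}\sum_{s_1,\dots,s_i}\min(f_{s_1},\dots,f_{s_i}).$$

By (3),

$$\alpha\max_sf_s=\frac\alpha\ell\big(H-1+\mathbf 1[z=z^*]\big).$$

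The distance $H$ is a sum of $\ell$ bounded $2^\ell$-simple functions. The double sum has at most $kM^k$ terms, each bounded and $2^{k\ell}$-simple.

For large $\ell$, Lemma 9 gives a ladder of length $2^{\ell^2}$ and step $2^{-O(\ell)}$ on $2^{O(\ell)}$ users. Take $\ell=\lfloor c'\log_2d\rfloor$ with $c'>0$ small. The ladder then has at most $d$ users and step at least $2/d\ge2\Delta$. Lemma 7 gives $\Lambda\ge d^{\Omega(\ln d)}$.

**Case (d).** Let $r\ge1$ bound the degrees of the pieces. There is a point $p_0\in(0,1]$ such that $g$ equals a polynomial $P$ immediately to its left, and one of the following holds:

- $p_0<1$, and $g$ equals a polynomial $Q\ne P$ immediately to its right;
- $p_0=1$, and $g(1)>P(1)$.

Indeed, if all pieces were the same polynomial, monotonicity would make $g$ equal to it throughout $(0,1)$.

Let $Z=\{0,1\}^\ell$, with $\ell$ large and $y_j$ and $H$ as before. If $p_0=1$, take $D=\ell^{r+2}$. If $p_0<1$, take $D=\ell^{r+2}+O(1)$ so that the fractional part of $Dp_0$ lies in $[\frac14,\frac34]$. This is possible because successive multiples of $p_0$ move around the unit circle in equal nonzero steps of length at most $\frac12$.

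Put $b=\lceil Dp_0\rceil$ and $\beta=\hat g(b)-P(b/D)$. Then $|\beta|=\Omega(D^{-r})$. For $p_0<1$, this holds because $Q-P$ vanishes to order at most $r$ at $p_0$. For $p_0=1$, $\beta$ is a positive constant.

*If $\beta>0$,* place $y_1,\dots,y_\ell$ on seats $b-\ell+1,\dots,b$. The output is

$$\hat g(b-H)=P\big((b-H)/D\big)+\beta\,\mathbf 1[H=0].$$

*If $\beta<0$,* then $p_0<1$. Extend that block by $\ell$ more seats, carrying the constants $\frac1\ell,\frac2\ell,\dots,1$. Its output becomes $\frac1\ell\sum_{t=1}^\ell\hat g(b-H+t)$. With $\Gamma(s)=(Q-P)((b+s)/D)$, so that $\Gamma(0)=\beta$, this equals

$$\frac1\ell\sum_{t=1}^\ell P\Big(\frac{b-H+t}D\Big)+\frac1\ell\sum_{s=0}^{\ell-H}\Gamma(s)+\frac{|\beta|}\ell\,\mathbf 1[H=0].$$

The last term appears because the summand $s=t-H=0$ is absent exactly when $H=0$.

For either sign, the output is $\gamma\mathbf 1[z=z^*]$, with $\gamma\ge\ell^{-O(1)}$, plus a polynomial in $H$ of degree at most $r+1$. That polynomial is $O(1)$ on $\{0,\dots,\ell\}$, because the output and $\gamma$ are. Its multilinear expansion in $y_1,\dots,y_\ell$ therefore has bounded coefficients. There are at most $(\ell+1)^{r+1}=o(D)$ terms, each $2^{r+1}$-simple.

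If some piece of $g$ is nonconstant, choose a closed interval $\mathcal J$ as in Lemma 9 that does not contain $p_0$. That lemma gives a ladder of length $2^\ell$ and step at least $\ell^{-O(1)}$ on $\ell^{O(1)}$ users. Take $\ell=\lfloor d^{c'}\rfloor$ with $c'>0$ small, and apply Lemma 7.

If $g$ is piecewise constant, then $P$ is constant and $\beta$ is a positive constant. Nothing needs to be canceled, so the construction works with $D=O(\ell)$. Lemma 8 gives a ladder of length $2^\ell$ and constant step on $O(\ell)$ users. Lemma 7 then completes the proof of Theorem 1. ∎

**Proof of Corollary 2.** The first claim follows from Proposition 3 and Section 3.2.

For the second, fix $A>0$. In cases (c), (d) and (e), the constructions give ladders of step $2\Delta$ and length $N\ge(d/\Delta)^A$, with $d$ arbitrarily large. We take $\Delta=1/d$ in (c) and (d), and $k>A$ with $\Delta$ fixed in (e).

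At $T=N^2$, Lemma 7 gives $R^*(T)\ge\Delta N/22$. If $2\epsilon A>B+1$ and $d$ is large, this exceeds $(d/\Delta)^BN^{1-2\epsilon}$. ∎

## 5 Conclusion

Under a known rank-weighted rule and a positive gap, one group rating always permits logarithmic regret. The coefficient is polynomial in $d/\Delta$ only for polynomial weightings and for most pleasure. At gap $1/d$, the mean is the only rule that keeps the linear dependence on $d$ found in [1], up to a logarithm. For least misery and the median, individual ratings reduce the coefficient exponentially.

Several questions remain. What is the exact growth in cases (d) and (e), and is it quasi-polynomial for analytic weightings? Can the logarithmic gap in (a) be closed? Can the bound in (c) be attained in quasi-polynomial time?

## 6 References

[1] J. Bento, S. Ioannidis, S. Muthukrishnan, and J. Yan. Group recommendations via multi-armed bandits. In *WWW Companion*, 2012.

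[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[3] J. Masthoff. Group modeling: Selecting a sequence of television items to suit a group of viewers. *User Modeling and User-Adapted Interaction*, 2004.

[4] S. Amer-Yahia, S. Basu Roy, A. Chawla, G. Das, and C. Yu. Group recommendation: Semantics and efficiency. *PVLDB*, 2009.

[5] R. R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Trans. Systems, Man, and Cybernetics*, 1988.

[6] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. In *ICML*, 2013.

[7] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[8] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

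[9] D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*, 2021.

[10] G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. In *NeurIPS*, 2022.

[11] K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. In *NeurIPS*, 2021.

[12] X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301, 2021.

[13] L. Lovász and M. Saks. Communication complexity and combinatorial lattice theory. *J. Computer and System Sciences*, 1993.

[14] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Computer and System Sciences*, 1991.

[15] M. Karchmer, E. Kushilevitz, and N. Nisan. Fractional covers and communication complexity. *SIAM J. Discrete Mathematics*, 1995.

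[16] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
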